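# The Price of On-Policy Corrections for Lipschitz Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy corrections (OPC) edit recorded transitions with a learned model. For additive noise, one edit stays close to the data and does not amplify the model's error. We ask how far this extends to generative models in dimension $d\ge2$ that are $L$-Lipschitz for every noise seed. We show that a correction which amplifies 1-Wasserstein model error by at most $b$ must, in the worst case, move the data further than OPC by a factor $1+\Omega(d^\theta/b)$. The exponent is $\theta=0$ for heteroscedastic models with bounded independent noise, $\theta=1/4$ for models with independent coordinates, and $\theta=1/2$ in general. The bound holds for every finite buffer size and is attained for $b\ge120d^\theta$. For step-by-step rules without look-ahead, on possibly time-dependent dynamics, the factor compounds along a rollout. For such rules, $1/2\le L<1$ and state-independent policies, keeping the on-policy error bounded over all horizons and environments costs an amplification of $\Theta(d^\theta/(1-L))$.

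## 1 Introduction

A model-based reinforcement learning agent has two sources of transitions. Recorded data are correct but do not respond to new actions. A learned model responds to new actions but may be wrong.

Fröhlich et al. (2022) combine the two by shifting each recorded next state by the change in the model's mean prediction. Their method, OPC, has two guarantees. First, its on-policy error is bounded by the policy's standard deviation times a power of a Lipschitz constant, however inaccurate the model is (their Theorem 1). Second, its one-step error is at most a constant times the model error (their Appendix B.5).

The second guarantee relies on additive noise. If the shape of the noise depends on the state or action, OPC is biased even with a perfect model. The authors note this limitation and suggest an extension to heteroscedastic noise. We ask whether *any* way of editing recorded transitions can keep both guarantees beyond the additive case.

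**Contributions** We study models that are Lipschitz for every seed and measure errors in the 1-Wasserstein distance. We prove a trade-off between the two guarantees, with a different power of the dimension for each of three model classes. It holds for every one-step correction, whatever the finite number of recorded samples (Theorem 1). We give a correction that attains the trade-off when the displacement is within a factor two of OPC's bound (Lemma 1). For step-by-step rules without look-ahead, we show that the loss enters the base of the exponential in the rollout error (Theorems 2 and 3). Thus a rule that amplifies model errors too little has diverging on-policy error for some contractive model, in an environment where plain replay is exact.

**Related Work** Correcting a model along recorded trajectories goes back to Abbeel et al. (2006). Asadi et al. (2018) bound the error of uncorrected Lipschitz models, and we reuse their recursion. For non-additive noise, Buesing et al. (2019) and Oberst & Sontag (2019) infer the seed behind a transition and reuse it under a new action, a step known as abduction. Kim et al. (2026, Proposition 7) prove stability of abduction under the assumption that the map from factual to counterfactual outcomes is Lipschitz. Our correction does not need that assumption, and our lower bounds are not restricted to abduction.

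Nietert & Goldfeld (2025) estimate optimal transport kernels from corrupted samples. They use smoothing and prove a lower bound containing the term $d^{1/4}\rho^{1/2}$ for Wasserstein corruption $\rho$. Their criterion is suboptimality for an unknown transport problem. Here the two model predictions are known, and one correction must serve all data distributions.

Our geometric tools come from Lipschitz extension. Smoothing by convolution appears in Johnson et al. (1986) and Bourgain (1987), and $\sqrt d$ is the known cost of random Euclidean partitions (Charikar et al., 1998; Lee & Naor, 2005). Testing a map into a separated set coordinate by coordinate is close to the arguments of Kalton (2004) and Mendel & Naor (2013); see Naor (2024) for an account. We claim no novelty for this source of the factor $\sqrt d$. Our additions are the sharp dependence on the excess displacement, the three exponents, arbitrary buffer sizes, and the compounding over time. Adding noise to an observation to obtain an exactly calibrated posterior is the noisy ABC idea of Fearnhead & Prangle (2012). The birthday argument we use for large buffers is standard in distribution testing.

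## 2 Problem Statement and Background

States lie in $\mathbb R^d$ with $d\ge2$, and $z=(s,a)$ is a state-action pair. Norms are Euclidean, $W$ is the 1-Wasserstein distance, and transition laws have finite first moments. The environment has transitions $p_t(\cdot\mid z)$ and a fixed initial state $s_0$.

**Model Choices** A generative model outputs $g_t(z,\xi)$ for a random seed $\xi$, and $\tilde p_t(\cdot\mid z)$ is the law of this output. The model is *$L$-Lipschitz* if $g_t(\cdot,\xi)$ is $L$-Lipschitz for all $t$ and $\xi$. We consider three nested classes and assign an exponent to each.

| Class | Coordinate $i$ of the next state | $\theta$ |
|---|---|---|
| Location-scale | $m_{t,i}(z)+\tau_{t,i}(z)\xi_i$, with $\tau_{t,i}\ge0$ and independent bounded $\xi_i$ | $0$ |
| Factorized | $g_{t,i}(z,\xi_i)$, with independent $\xi_i$ | $1/4$ |
| General | unrestricted | $1/2$ |

**Corrections** Fix a recorded pair $\hat z$ and a query $z$, and put
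$$\mu=\tilde p_t(\cdot\mid\hat z),\qquad \nu=\tilde p_t(\cdot\mid z),\qquad \delta=L\|z-\hat z\|.$$
A *correction* $\Psi$ is a randomized map from $B$ recorded next states to one simulated state. It may depend on the model, $z$ and $\hat z$. Let $\Psi(\mu')$ be its output law when the inputs are i.i.d. from $\mu'$. It has *displacement* $\alpha$ and *amplification* $b$ if, for all $\mu'$,
$$W(\Psi(\mu'),\mu')\le\alpha\delta,\qquad W(\Psi(\mu'),\nu)\le b\,W(\mu',\mu).\tag{1}$$
In particular, finite amplification implies $\Psi(\mu)=\nu$.

The two inequalities express the two guarantees of OPC. Suppose the true laws at $z$ and $\hat z$ are within $\delta$ of each other, and each is within $\varepsilon$ of its prediction. Then the corrected prediction has error at most $\min\{(\alpha+1)\delta,(b+1)\varepsilon\}$. For an additive model $\tilde f(z)+\xi$, OPC maps $y$ to $y+\tilde f(z)-\tilde f(\hat z)$ and has $\alpha=b=1$.

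**Rollouts** We record $B$ independent trajectories under a policy $\pi$. A simulated trajectory starts at $s_0$ and draws fresh actions from $\pi$. A *rule* produces $s_{t+1}$ from the $B$ recorded next states. It may also use $\pi$, the models $g_0,\dots,g_t$, and all states and actions up to time $t$. Like OPC, it uses neither later data, later models, nor the reward.

A rule has amplification $b$ if, at every history and for independent inputs with arbitrary laws $\mu'_1,\dots,\mu'_B$,
$$W\big(\mathrm{law}(s_{t+1}),\tilde p_t(\cdot\mid z_t)\big)\le b\max_k W\big(\mu'_k,\tilde p_t(\cdot\mid\hat z_t^k)\big).$$
Its *on-policy error* is $e_t=W(\mathrm{law}(s_t),\mathrm{law}(\hat s_t))$, where both laws average over all randomness. This is the largest error in the expected value of a 1-Lipschitz state reward at time $t$.

## 3 Corrections Beyond Additive Noise

In this section we state the one-step trade-off, give a correction that attains it, and follow both along a rollout. Unless stated otherwise, each result holds for each class with its exponent $\theta$.

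### 3.1 One-Step Predictions

**Theorem 1.** *For all $b,L,\delta>0$ and $B\ge1$, the class contains an $L$-Lipschitz model with inputs satisfying $L\|z-\hat z\|=\delta$, such that every correction with $B$ samples and amplification $b$ has displacement*
$$\alpha\ge1+\frac{d^\theta}{320\,b}.$$

The proof is in Appendix A.2. The value $\alpha=1$ of OPC is thus incompatible with any uniform bound on amplification, already for location-scale models. Moreover, $\alpha$ and $b$ cannot both be at most $d^{\theta/2}/18$ throughout a class. So no dimension-free version of (1) holds for factorized or general models.

### 3.2 Combining Generative Models and Recorded Data

Exact abduction can be arbitrarily sensitive, because nearby observations may have seeds with very different effects at $z$. We therefore blur the observation first. Given a recorded state $y$ and a compactly supported density $k$, *smoothed abduction* proceeds as follows:

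1. Draw $u$ with density $k(u-y)$.
2. Draw a seed $\xi$ from its prior, reweighted by $k(u-g_t(\hat z,\xi))$.
3. Return $g_t(z,\xi)$. If the total weight in step 2 is zero, return $u$.

For factorized models we apply this to each coordinate. For location-scale models it is enough to rescale or resample each clipped residual.

**Lemma 1.** *Let $0<\kappa\le1$. For every $L$-Lipschitz model in the class and every pair of inputs, there is a correction with $B=1$ and amplification $120d^\theta/\kappa$ that moves every recorded state by at most $(1+\kappa)\delta$.*

The proof is in Appendix B.1. Together with Theorem 1, it shows that the least amplification compatible with displacement $1+\kappa$ is $\Theta(d^\theta/\kappa)$ for $0<\kappa\le1$.

### 3.3 Theoretical Analysis of Rollouts

Applying Lemma 1 at every step extends both guarantees of OPC.

**Theorem 2.** *Let the model be $L$-Lipschitz and in the class, and put $\varepsilon=\sup_{t,z}W(p_t(\cdot\mid z),\tilde p_t(\cdot\mid z))$. Let $\pi$ be $L_\pi$-Lipschitz in the 2-Wasserstein distance, with covariance of trace at most $\sigma^2$. Put $\Lambda=L\sqrt{1+L_\pi^2}$. For $0<\kappa\le1$, the rule from Lemma 1 has amplification $b=120d^\theta/\kappa$ and*
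$$e_t\le\min\Big\{3L\sigma\sum_{k=0}^{t-1}\big((1+\kappa)\Lambda\big)^k,\ \ (b+1)\varepsilon\sum_{k=0}^{t-1}\Lambda^k\Big\}.$$

The proof is in Appendix B.2. For state-independent policies, the base of the exponential is $L$ for OPC and $L(1+120d^\theta/b)$ here. Our main result shows that an increase of this order is unavoidable.

**Theorem 3.** *Let $b,L,\sigma>0$, $B\ge1$ and $c_0=1/25000$. There is a state-independent policy with scalar actions and variance at most $\sigma^2$ for which the following hold.*

*(i) Suppose a rule has amplification $b$ on all $L$-Lipschitz models of the class. Then there are such a model, which is time-dependent, and an environment whose transitions depend only on time, with*
$$e_t\ge\frac{\sigma}{3\sqrt B}\Big[L\Big(1+\frac{c_0d^\theta}{b}\Big)\Big]^t\qquad\text{for all }t\ge1.\tag{2}$$

*(ii) For the general class and $B=1$, there is a single stationary $L$-Lipschitz model such that every rule with amplification $b$ on this model satisfies (2) in some deterministic stationary environment.*

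The proof is in Appendix A.3. The rewards $r_t(s)=-\mathrm{dist}(s,\mathrm{supp}\,\mathrm{law}(\hat s_t))$ witness (2) for all $t$ at once, so the return error is at least the discounted sum of these bounds. Part (ii) covers rules tailored to a completely known model.

**Corollary 1.** *Fix $B\ge1$ and $1/2\le L<1$. Consider rules with $\sup_te_t<\infty$ for every $L$-Lipschitz model of the class, every environment, and every state-independent policy of finite variance. The infimum $b^*$ of their amplifications satisfies*
$$\frac{c_0}{2}\,\frac{d^\theta}{1-L}\le b^*\le240\,\frac{d^\theta}{1-L}.$$

*Proof.* The base in (2) exceeds one if $b<c_0Ld^\theta/(1-L)$. For the upper bound, take $\kappa=(1-L)/2$ in Theorem 2. ∎

For additive models, amplification $1$ suffices for every $d$ and every $L<1$.

### 3.4 Discussion

**Bounded displacements** Lipschitz continuity for every seed excludes untruncated Gaussians of varying variance. Some such restriction is needed. On the line, suppose a single-sample correction maps $\mu$ to $\nu$ and moves each point by at most $D$ on average. Markov's inequality gives $\nu([x-2D,\infty))\ge\mu([x,\infty))/2$ for all $x$. For Gaussians this fails at large $x$ if $\nu$ has the smaller variance.

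**Limitations** The lower bounds are worst-case statements, and their constants are not optimized. They use that the correction is exact when the model is exact, which is part of (1). Theorem 3 requires the amplification bound at every history. It does not cover simulators that look ahead or are accurate only on average over whole trajectories.

When (2) diverges, the noise scales and model errors of our examples are unbounded. Unbounded model error is necessary, since the second bound of Theorem 2 holds for every rule with amplification $b$. Finally, our lower bounds hold for all $b>0$, but we match them only for $b\ge120d^\theta$.

## 4 Illustrative Example

Consider a factorized model that predicts the uniform distribution on a cube of radius $w$ at $\hat z$. As the query moves away from $\hat z$, the cube splits into its $2^d$ orthants. Each orthant travels a distance $\delta$ along its own diagonal.

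Exact abduction moves a recorded point along with its orthant. This has displacement $1$, but a small bias in the data changes which orthants are chosen, and different orthants end up far apart. We show that if $b\le d^{1/4}\delta/(32w)$, the chosen orthant can be only weakly correlated with the recorded point. The output is then at average distance $\delta+\Omega(w)$ from that point.

For general models, we replace the diagonals by a well-separated set of directions, which turns $d^{1/4}$ into $d^{1/2}$. Using many distant copies of the cube makes further samples useless, since they fall into different copies. In a rollout, the enlarged distance determines how far the next cube splits, so the losses multiply.

## 5 Conclusion

OPC's two guarantees are compatible at no cost under additive noise. For the Lipschitz location-scale, factorized and general models studied here, an excess displacement $\kappa\le1$ costs an amplification of order $1/\kappa$, $d^{1/4}/\kappa$ and $d^{1/2}/\kappa$, respectively. For step-by-step rules, the excess compounds with the horizon. The best displacement for amplifications well below $d^\theta$ remains open.

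# Supplementary Material

Appendix A proves the lower bounds, Appendix B the upper bounds, and Appendix C two supporting lemmas. We use Kantorovich–Rubinstein duality throughout, together with the fact that a real 1-Lipschitz function on a subset of $\mathbb R^d$ has a 1-Lipschitz extension. The standard basis vectors are $\mathbf e_i$.

## A Lower Bounds

### A.1 The Hard Models

Let $Q=\{\pm d^{-1/2}\}^d$. For each class we fix a centered random vector $U$ with $\|U\|\le1$ and a finite set $\mathcal C$ of unit vectors.

- *Location-scale:* $\mathcal C=\{\pm\mathbf e_2\}$, and $U$ is uniform on $\mathcal C$.
- *Factorized:* $\mathcal C=Q$, and $U$ is uniform on $[-d^{-1/2},d^{-1/2}]^d$.
- *General:* $\mathcal C$ is a maximal subset of $Q$ with pairwise distances at least $1/4$, and $U$ is uniform on the same cube.

Let $c(u)$ maximize $\langle c,u\rangle$ over $c\in\mathcal C$, with ties broken lexicographically, and put $h(u)=\langle c(u),u\rangle$. Lemma 3 in Appendix C gives two properties.

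**(P1)** $\mathbb E\,h(U)\ge1/4$.

**(P2)** There are $\beta,\lambda>0$ with $\beta/\lambda\le4d^{-\theta}$, and a finite family of *tests* $(v,\psi)$, where $v\in\mathbb R^d$ and $\psi:\mathcal C\to[-1,1]$ is 1-Lipschitz, such that:

- every test satisfies $\mathbb E[\varphi(U)\langle v,U\rangle]\le\beta$ for all 1-Lipschitz $\varphi$;
- for each $c\in\mathcal C$, the average of $\psi(c)v$ over the tests is $\lambda c$.

Given $b$ and a scale $\delta_0>0$, define, for $\delta\in[\delta_0,40\delta_0]$,
$$\omega=\frac{d^\theta}{32b},\qquad w=\omega\delta_0,\qquad R=40\delta_0+w,\qquad T_\delta(u)=wu+\delta c(u).$$
The definition of $c$ gives $\langle u-u',c(u)-c(u')\rangle\ge0$. Hence
$$\|T_\delta(u)-T_\delta(u')\|^2\ge w^2\|u-u'\|^2+\delta^2\|c(u)-c(u')\|^2.\tag{3}$$
So $T_\delta$ is injective, and $T_\delta(u)\mapsto\delta\psi(c(u))$ is 1-Lipschitz for every test.

Choose an integer $N$ such that
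$$\frac{B^2}{N}\big(40+(B+1)\omega\big)\le\frac{\omega}{40}.\tag{4}$$
Let $o_j=4Rj\,\mathbf e_1$, and let $J$ be uniform on $\{1,\dots,N\}$ and independent of $U$. Define
$$\mu=\mathrm{law}(o_J+wU),\qquad\nu_\delta=\mathrm{law}(o_J+T_\delta(U)).$$
We call the ball of radius $R$ around $o_j$ *copy $j$*. Different copies are at distance at least $2R\ge\delta+2w$.

For any nonnegative 1-Lipschitz function $D$, the generator
$$g(z;J,U)=o_J+wU+L\,D(z)\,c(U)\tag{5}$$
is $L$-Lipschitz and belongs to the class. In the factorized case, $c(U)_i=\mathrm{sign}(U_i)/\sqrt d$, and $J$ enters only the first coordinate. In the location-scale case, the first coordinate is $4RJ$, the second is $(w+LD(z))U_2$, and the others vanish.

### A.2 Proof of Theorem 1

We prove a truncated version, which we also need for rollouts.

**Lemma 2.** *Let $\delta\in[\delta_0,40\delta_0]$, and let $\Psi$ have amplification $b$ for $(\mu,\nu_\delta)$. Let $V_1,\dots,V_N$ be independent copies of $U$, and put $A=\{o_j+wV_j:j\le N\}$. If $X^A$ is the output of $\Psi$ on $B$ independent uniform samples from $A$, then*
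$$\mathbb E\min\{\mathrm{dist}(X^A,A),\ \delta+2w\}\ge\delta+w/10.$$

*Proof.* **Step 1: amplification limits correlation.** Run $\Psi$ on i.i.d. samples $o_{j_k}+wU_k$ from $\mu$, where $k=1,\dots,B$. Its output has law $\nu_\delta$. By (3), the output can be written uniquely as $X=o_J+T_\delta(U')$, with $U'$ distributed as $U$. Put
$$C=c(U'),\qquad Z=\sum_{k:\,j_k=J}U_k.$$

Fix a copy $j$ and a test $(v,\psi)$. For small $\eta>0$, form $\mu_\eta$ by multiplying $\mu$ by the density $1+\eta\langle v,u\rangle$ at the points $o_j+wu$, leaving the other copies unchanged. This is a probability measure because $U$ is centered. By (P2), $W(\mu_\eta,\mu)\le\eta w\beta/N$.

Let $\varphi$ equal $\delta\psi(c(u))$ at $o_j+T_\delta(u)$ and zero on the other copies. It is 1-Lipschitz by (3) and the separation of the copies. The amplification bound gives
$$\mathbb E\Big[\varphi(X)\prod_{k:\,j_k=j}\big(1+\eta\langle v,U_k\rangle\big)\Big]-\mathbb E\,\varphi(X)\le\frac{b\eta w\beta}{N}.$$
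Divide by $\eta$, let $\eta\to0$, and sum over $j$. This yields $\delta\,\mathbb E[\psi(C)\langle v,Z\rangle]\le bw\beta$. Averaging over the tests gives
$$\mathbb E\langle C,Z\rangle\le\frac{bw\beta}{\lambda\delta}\le\frac{4bw}{d^\theta\delta_0}=\frac18.\tag{6}$$

**Step 2: samples from $A$ look like samples from $\mu$.** Samples from $A$ have the form $o_{j_k}+wV_{j_k}$. Let $E$ be the event that $j_1,\dots,j_B$ are distinct, so that $\Pr(E^c)\le B^2/N$. In Step 1, take $U_k=V_{j_k}$ on $E$ and fresh copies of $U$ otherwise. These inputs have the required law. If both runs of $\Psi$ share their internal randomness, then $X^A=X$ on $E$.

**Step 3: low correlation forces displacement.** Projecting on the unit vector $C$ gives
$$\|X-(o_J+wV_J)\|\ge\ell:=\delta+wh(U')-w\langle C,V_J\rangle.$$
We have $\ell\le\delta+2w$, and all other points of $A$ are at distance at least $\delta+2w$ from $X$. The expectation in the lemma is therefore at least $\mathbb E[\mathbf 1_E\,\ell]$.

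On $E$, if copy $J$ was sampled, then $V_J=Z$. If it was not, then $Z=0$, and $V_J$ has mean zero given the inputs and the internal randomness. So we may replace $V_J$ by $Z$ in $\mathbb E[\mathbf 1_E\,\ell]$. Since $\|Z\|\le B$, (P1), (6) and (4) give
$$\mathbb E[\mathbf 1_E\,\ell]\ge\delta+\frac w4-\frac w8-\frac{B^2}{N}\big(\delta+(B+1)w\big)\ge\delta+\frac w{10}.\qquad∎$$

To prove Theorem 1, take $\delta_0=\delta$ and the model (5) with $D(z)=|a|$. Use the same state in both inputs, with $\hat a=0$ and $a=\delta/L$. By Lemma 2, some realization of $A$ has $\mathbb E\,\mathrm{dist}(X^A,A)\ge\delta+w/10$. For $\mu'$ uniform on this set,
$$W(\Psi(\mu'),\mu')\ge\delta+\frac w{10}=\delta\Big(1+\frac{d^\theta}{320b}\Big).\qquad∎$$

### A.3 Proof of Theorem 3

The environment cannot see the simulated state, so it must fix the scale of each step in advance. We handle this with a truncated potential.

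The policy plays $\sigma\sqrt{2B}$ with probability $1/(2B)$ and $0$ otherwise. Its variance is at most $\sigma^2$. Define
$$\rho_0=\frac{\sigma\sqrt{2B}}{40},\qquad w_t=\omega L\rho_t,\qquad\rho_{t+1}=L\rho_t+\frac{w_t}{20}.$$
At time $t$ we use Appendix A.1 with $\delta_0=L\rho_t$, and write $R_t$ for the corresponding radius.

**Part (i).** We choose finite sets $A_1,A_2,\dots$ inductively. The environment draws $\hat s_{t+1}$ uniformly from $A_{t+1}$, whatever the state and action. Put
$$D_0(z)=|a|,\qquad D_t(z)=\mathrm{dist}(s,A_t)\quad(t\ge1).$$
Let $g_t$ be the generator (5) with $D=\min\{D_t,40\rho_t\}$. Define the potential
$$\Phi_t=\big(\min\{D_t(z_t),40\rho_t\}-\rho_t\big)_+\cdot\mathbf 1\{D_t(\hat z_t^k)=0\text{ for all }k\}.$$
For $t\ge1$ the indicator equals one, and $e_t\ge\mathbb E\,\mathrm{dist}(s_t,A_t)\ge\mathbb E\Phi_t$.

*Base case.* With probability at least $\frac12\cdot\frac1{2B}$, all recorded initial actions are zero and the simulated one is not. Then $\Phi_0=39\rho_0$, so
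$$\mathbb E\Phi_0\ge\frac{39\rho_0}{4B}\ge\frac{\sigma}{3\sqrt B}.$$

*Inductive step.* The sets $A_1,\dots,A_t$ determine $g_0,\dots,g_t$ and the law of the history up to time $t$. Draw $A_{t+1}$ as in Lemma 2, independently of this history.

Condition on a history with $\Phi_t>0$. The model predicts $\mu$ at every recorded pair. At the query it predicts $\nu_\delta$, where
$$\delta=L(\rho_t+\Phi_t)\in[\delta_0,40\delta_0].$$
The rule therefore acts as a correction with amplification $b$ for $(\mu,\nu_\delta)$, and this correction does not depend on $A_{t+1}$. Since $\delta+2w_t\le40\rho_{t+1}$, Lemma 2 gives
$$\mathbb E[\Phi_{t+1}\mid\text{history}]\ge\delta+\frac{w_t}{10}-\rho_{t+1}=L\Phi_t+\frac{w_t}{20}\ge L\Big(1+\frac{\omega}{780}\Big)\Phi_t.\tag{7}$$
The last step uses $\Phi_t\le39\rho_t$. The inequality between the two ends of (7) is trivial when $\Phi_t=0$.

Average over the history, and fix a realization of $A_{t+1}$ for which $\mathbb E\Phi_{t+1}\ge L(1+\omega/780)\,\mathbb E\Phi_t$. Since $\omega/780\ge c_0d^\theta/b$, induction proves (2).

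**Part (ii).** We put all the components that the induction might need into one model. For $t\ge1$, partition $\mathbb R^d$ into countably many cubes of diameter at most $w_{t-1}/40$. There is one *node* $n_0$ of level $0$, with $D_{n_0}(z)=|a|$. For $t\ge1$, each cube $P$ of the $t$-th partition gives a node $n$ of level $t$, with $D_n(z)=\mathrm{dist}(s,P)$.

Give each node $n$ of level $t$ a center $o_n$. Choose the centers so that the balls of radius $3R_t$ around them are pairwise disjoint and avoid $s_0$. The model picks node $n$ with probability $q_n>0$ and outputs
$$o_n+w_tU+L\min\{D_n(z),40\rho_t\}\,c(U),$$
where $t$ is the level of $n$. Let the $q_n$ decay fast enough for first moments to be finite. This model is stationary and $L$-Lipschitz, and it does not depend on the rule.

We construct a deterministic path $\hat s_t$. For $t\ge1$, let $n_t$ be the level-$t$ node whose cube contains $\hat s_t$. Define $\Phi_t$ as before, with $D_t=D_{n_t}$. The base case is unchanged, and $e_t=\mathbb E\|s_t-\hat s_t\|\ge\mathbb E\Phi_t$ for $t\ge1$.

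For the inductive step, write $n=n_t$ and $w=w_t$. Draw $\hat s_{t+1}=o_n+wV$, where $V$ is an independent copy of $U$. Condition on a history with $\Phi_t>0$ and define $\delta$ as before. Let $X$ be the rule's output, and let $G$ be the event $\|X-o_n\|\le R_t$.

The law of $\hat s_{t+1}$ is a component of weight $q_n$ in the prediction at $\hat z_t$. Exactness therefore implies that $q_n\,\mathrm{law}(X)\le\tilde p(\cdot\mid z_t)$ as measures. This has two consequences:

- On $G$ we have $X=o_n+T_\delta(U')$, with $\Pr(G,\,U'\in\cdot)\le\mathrm{law}(U)$.
- Off $G$, the output belongs to another node, so $\|X-\hat s_{t+1}\|\ge2R_t\ge\delta+2w$.

Set $(C,H)=(c(U'),h(U'))$ on $G$, and $(C,H)=(0,1)$ off $G$. In both cases,
$$\min\{\|X-\hat s_{t+1}\|,\ \delta+2w\}\ge\delta+wH-w\langle C,V\rangle.$$
The first consequence gives $\mathbb E(1-H)\le\mathbb E(1-h(U))$, so $\mathbb EH\ge1/4$.

To bound the correlation, multiply component $n$ of the prediction at $\hat z_t$ by $1+\eta\langle v,u\rangle$. This moves the input law by at most $q_n\eta w\beta$ in $W$. Use the function $\varphi$ from Lemma 2 on node $n$, with value zero on the other nodes. Its expectation under the output law changes by $q_n\eta\delta\,\mathbb E[\mathbf 1_G\,\psi(C)\langle v,V\rangle]$. The factor $q_n\eta$ cancels in the amplification bound. Averaging over the tests gives $\mathbb E\langle C,V\rangle\le1/8$, as in (6).

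Finally, the distance from $X$ to the cube containing $\hat s_{t+1}$ is at least $\|X-\hat s_{t+1}\|-w/40$. Hence
$$\mathbb E\min\{D_{t+1}(z_{t+1}),\ \delta+2w\}\ge\delta+\frac w4-\frac w8-\frac w{40}=\delta+\frac w{10}.$$
This yields (7), and we fix a realization of $V$ as in part (i).

The states $\hat s_t$ are pairwise distinct. So $\hat s_t\mapsto\hat s_{t+1}$, extended by the identity elsewhere, defines a deterministic stationary environment. ∎

## B Upper Bounds

### B.1 Proof of Lemma 1

If $\delta=0$, use the identity. Otherwise we construct a kernel $K$ such that:

- (a) $\mu K=\nu$;
- (b) for every input $y$, the output is within $(1+\kappa)\delta$ of $y$;
- (c) $W(K(y),K(y'))\le(120d^\theta/\kappa)\|y-y'\|$ for all $y,y'$.

Properties (a) and (c) imply the amplification bound.

Smoothed abduction satisfies (a) for every density $k$. Indeed, if $y=g(\hat z,\xi)$ with $\xi$ drawn from the prior, then step 2 samples from the conditional law of $\xi$ given $u$. Its total weight is positive almost surely, and the new seed again has the prior law. If $k$ is supported within radius $r$, then for every $y$ the output is within $\delta+2r$ of $y$.

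**General models.** Let $k$ be uniform on the ball of radius $r=\kappa\delta/2$, which gives (b). Write $\mathsf v_d$ for the volume of the unit ball in $\mathbb R^d$. The laws of $u$ for two inputs $y,y'$ have total variation distance at most
$$\frac{\mathsf v_{d-1}}{\mathsf v_d}\,\frac{\|y-y'\|}{r}\le\frac{\sqrt d\,\|y-y'\|}{\kappa\delta},$$
because $\mathsf v_{d-1}/\mathsf v_d\le\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$.

Couple these laws maximally, and use the same output when the values of $u$ agree. When they differ, the outputs are within $\|y-y'\|+4\delta$ of each other. So (c) holds with constant $1+4\sqrt d/\kappa$.

**Factorized models.** Let $\delta_i=\operatorname{ess\,sup}|g_i(z,\xi_i)-g_i(\hat z,\xi_i)|$. Independence gives $\sum_i\delta_i^2\le\delta^2$. Let $\eta_i$ be the smallest number of the form $2^n\delta/\sqrt d$, with integer $n\ge0$, that is at least $\delta_i$. Then $\eta_i^2\le\delta^2/d+4\delta_i^2$, so $\sum_i\eta_i^2\le5\delta^2$. In particular, the group $I_n$ of coordinates with exponent $n$ has size at most $5d/4^n$.

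Apply smoothed abduction independently in each coordinate, with
$$u_i=y_i+r_iZ_i,\qquad r_i=\kappa\eta_i/5,$$
where $Z_i$ has density $k_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Property (a) holds because $\mu$ and $\nu$ are product measures. The output satisfies $|X_i-y_i|\le\delta_i+2r_i$. This gives (b), since $2\sqrt5/5<1$. It also confines $X_i$ to an interval of length $3\eta_i$.

For (c), let $\varphi$ be 1-Lipschitz and put $F(y)=\mathbb E\,\varphi(X)$. The output depends on $y$ only through $u$, whose density is $C^1$ and compactly supported. Therefore
$$\partial_iF(y)=\mathbb E[\varphi(X)S_i],\qquad S_i=-\frac{k_0'(Z_i)}{r_i\,k_0(Z_i)}.$$
The pairs $(Z_i,X_i)$ are independent. Each $S_i$ is centered, with $\mathbb ES_i^2=\pi^2/r_i^2$.

Condition on the pairs outside $I_n$, and apply Bessel's inequality and Lemma 4 within $I_n$. Then remove the conditioning by Jensen's inequality. Since $3\eta_i/r_i=15/\kappa$, we obtain
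$$\sum_{i\in I_n}(\partial_iF)^2\le\frac{225\pi^2}{\kappa^2}\sqrt{2|I_n|}\le\frac{225\pi^2}{\kappa^2}\,\frac{\sqrt{10d}}{2^n}.$$
Summing over $n$ gives $\|\nabla F\|\le120d^{1/4}/\kappa$, which is (c) by duality.

**Location-scale models.** After an affine change, each nonconstant seed has essential infimum $-1$ and essential supremum $1$. Constant seeds are absorbed into the location, with scale zero. Fix a coordinate $i$, and write $\hat m,\hat\tau$ and $m,\tau$ for its location and scale at $\hat z$ and $z$. Then $\delta_i=|m-\hat m|+|\tau-\hat\tau|$.

Let $\zeta$ be the projection of $y_i-\hat m$ onto $[-\hat\tau,\hat\tau]$. Output $X_i=y_i+m-\hat m-\zeta+\zeta'$, where $\zeta'$ is chosen as follows.

- If $\hat\tau>0$ and $\tau\le3\hat\tau/\kappa$, take $\zeta'=\tau\zeta/\hat\tau$. The displacement is at most $\delta_i$, and $X_i$ is $(3/\kappa)$-Lipschitz in $y_i$.
- Otherwise, take $\zeta'=\tau\xi_i'$ with a fresh seed. Here $2\hat\tau\le\kappa(\tau-\hat\tau)$, so the displacement is at most $\delta_i+2\hat\tau\le(1+\kappa)\delta_i$. For a fixed seed, $X_i$ is 1-Lipschitz in $y_i$.

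This proves (b), and (c) with constant $3/\kappa$. If $y\sim\mu$, then $\zeta=y_i-\hat m$, so $X_i=m+\zeta'$ has the required law, independently over $i$. This proves (a). ∎

### B.2 Proof of Theorem 2

Given the states, $a_t$ and $\hat a_t$ are independent, and their means differ by at most $L_\pi\|s_t-\hat s_t\|$. Hence
$$\mathbb E\big[\|z_t-\hat z_t\|^2\mid s_t,\hat s_t\big]\le(1+L_\pi^2)\|s_t-\hat s_t\|^2+2\sigma^2.$$
Put $M_t=\mathbb E\|s_t-\hat s_t\|\ge e_t$. Lemma 1 and Jensen's inequality give
$$M_{t+1}\le(1+\kappa)\big(\Lambda M_t+\sqrt2\,L\sigma\big).$$
Since $M_0=0$ and $(1+\kappa)\sqrt2\le3$, the first bound follows.

For the second bound, let $P_t$ be the state kernel of the model under $\pi$. Coupling the actions optimally and sharing the seed shows that $P_t$ is $\Lambda$-Lipschitz for $W$. Apply the amplification bound at each history and average. This shows that $\mathrm{law}(s_{t+1})$ is within $b\varepsilon$ of $\mathrm{law}(s_t)P_t$. Also, $\mathrm{law}(\hat s_{t+1})$ is within $\varepsilon$ of $\mathrm{law}(\hat s_t)P_t$. Thus $e_{t+1}\le\Lambda e_t+(b+1)\varepsilon$, with $e_0=0$. ∎

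## C Supporting Lemmas

**Lemma 3.** *The three choices of $(U,\mathcal C)$ in Appendix A.1 satisfy (P1) and (P2).*

*Proof.* In the location-scale case, $h(U)=1$. The single test $v=\mathbf e_2$, $\psi(c)=c_2$ has $\beta=\lambda=1$.

In the other two cases, integration by parts on the cube gives, for 1-Lipschitz $\varphi$,
$$\mathbb E[\varphi(U)\langle v,U\rangle]=\frac12\,\mathbb E\sum_iv_i\,\partial_i\varphi(U)\Big(\frac1d-U_i^2\Big)\le\frac{\|v\|}{2d}.\tag{8}$$
Moreover, $\max_{c\in Q}\langle c,U\rangle=\|U\|_1/\sqrt d$ has mean $1/2$. Every point of $Q$ is within $1/4$ of $\mathcal C$, and $\|U\|\le1$, so (P1) follows.

*General case.* Use the $d$ tests $v=\mathbf e_i$, $\psi(c)=\sqrt d\,c_i/8$. Each $\psi$ takes the values $\pm1/8$, so it is 1-Lipschitz by the separation of $\mathcal C$. We have $\lambda=1/(8\sqrt d)$, and (8) gives $\beta=1/(2d)$. Thus $\beta/\lambda=4/\sqrt d$.

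*Factorized case.* Use the tests $v\in\{\pm1\}^d$, $\psi(c)=d^{-1/4}\sin\langle v,c\rangle$. For $c,c'\in Q$ we have $\|c-c'\|_1=\frac{\sqrt d}{2}\|c-c'\|^2$, so
$$|\sin\langle v,c\rangle-\sin\langle v,c'\rangle|\le\min\{2,\|c-c'\|_1\}\le\sqrt{2\|c-c'\|_1}=d^{1/4}\|c-c'\|.$$
Hence $\psi$ is 1-Lipschitz. The average of $v_i\sin\langle v,c\rangle$ over $v$ is $\sin(c_i)\prod_{j\ne i}\cos(c_j)=\gamma c_i$, where
$$\gamma=\sqrt d\,\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\ge\cos^d(d^{-1/2})\ge\Big(1-\frac1{2d}\Big)^d\ge\frac12.$$
So $\lambda=\gamma d^{-1/4}\ge d^{-1/4}/2$, while (8) gives $\beta=1/(2\sqrt d)$. Thus $\beta/\lambda\le d^{-1/4}$. ∎

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent, each confined to a closed interval of length $D$. If $\varphi$ is 1-Lipschitz, then $\mathrm{Var}\,\varphi(X)\le D^2\sqrt{2n}$.*

*Proof.* Let $M$ be a median of $\varphi(X)$. Let $H(x)$ be the least number of coordinates of $x$ that must be changed, within their intervals, to reach $\{\varphi\le M\}$. Then $(\varphi-M)_+^2\le D^2H$.

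Changing one coordinate changes $H$ by at most one, so the Efron–Stein inequality gives $\mathrm{Var}\,H(X)\le n/4$. Since $H(X)=0$ with probability at least $1/2$, we also have $\mathrm{Var}\,H(X)\ge(\mathbb EH(X))^2/2$. Hence $\mathbb EH(X)\le\sqrt{n/2}$.

The same argument applies to $(M-\varphi)_+$. Adding the two bounds gives $\mathrm{Var}\,\varphi(X)\le\mathbb E(\varphi(X)-M)^2\le D^2\sqrt{2n}$. ∎
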